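# Sharp phase transitions for prospect stochastic dominance and other non-convex constraints with Gaussian instruments

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decision analysis; Cumulative prospect theory; Stochastic dominance; Phase transition; Concentration of measure

## Abstract

Optimization models with prospect stochastic dominance constraints search for an alternative that all decision makers of a given type prefer to a benchmark. The search may succeed merely because it has many random instruments to combine. For convex cone constraints, the success probability is known to jump at a critical number of instruments, but prospect dominance constraints are not convex. This paper shows that convexity is unnecessary. For independent, identically distributed, centered Gaussian instruments and any Borel constraint on the outcomes, the success probabilities with $d\le D$ instruments satisfy $\pi_d(1-\pi_D)\le\exp\{-(D-d)^2/(360D)\}$. Positions may be free or subject to sign, box and Euclidean norm restrictions. The transition at the critical number $d^*$ therefore has width $O(\sqrt{d^*})$ whatever the number of states, and this order is best possible. We also locate the transition for unweighted prospect dominance with $n$ equally likely states, white noise instruments, and a benchmark sampled from a Lipschitz density that is positive at the reference outcome. Asymptotically it takes $\frac12\ln n$ instruments with short sales and $\ln n$ without.

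## 1. Introduction

Stochastic dominance makes it possible to criticize a decision without knowing the decision maker's exact preferences. Optimization models extend this criticism from pairs of alternatives to entire feasible sets (Dentcheva & Ruszczyński, 2003; Kuosmanen, 2004; Post, 2003). Xu and Liesiö (2025) built such models for cumulative prospect theory (CPT; Tversky & Kahneman, 1992). They gave mixed-integer formulations of Prospect Stochastic Dominance (PSD; Levy & Wiener, 1998) and Weighted Prospect Stochastic Dominance (PWSD; Baucells & Heukamp, 2006). Combining 49 assets on 36 monthly observations, they found a portfolio dominating the market in each of 93 periods.

To interpret such a finding, one must know how likely the model is to succeed by chance, and how this probability depends on the number of assets. Standard asymptotic theory for dominance tests keeps that number fixed (Arvanitis et al., 2024; Linton et al., 2014). When it varies, abrupt changes can occur, as they do for coherent risk measures (Kondor & Varga-Haszonits, 2010).

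The general explanation of such changes is due to Amelunxen et al. (2014). As its dimension grows, a random subspace passes from missing a given *convex* cone to meeting it within a window of square-root width (see also Lotz & Tropp, 2022; McCoy & Tropp, 2014). That theory does not cover PSD or PWSD. Their feasible regions are unions of many polyhedra, and a union can be met long before any one piece is likely to be.

Much less is known without convexity. The argument of Bollobás and Thomason (1987) confines the transition only within a constant factor. The escape theorem of Gordon (1988) bounds it from one side. Sharp thresholds are known for perceptron models with independent constraints (Nakajima & Sun, 2023) and for subspaces over finite fields (Rossman, 2020). Altschuler (2023) proves that the distance to feasibility concentrates when the constraint set has permutation symmetry. Larsen et al. (2022) observe sharp transitions in the subspace dimension when training neural networks. To our knowledge, no earlier theorem establishes a sharp transition in the dimension for an arbitrary target set.

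We prove such a theorem for Gaussian instruments. It requires no convexity, symmetry or regularity of the target set, its constant is universal, and its window has the same square-root order as in the convex case. The proof rests on the fact that several Gaussian instruments can be pooled into one with a prescribed rare property, at a cost logarithmic in the rarity.

Each dominance criterion and benchmark thus has a single critical number of instruments. Well below it chance dominance is rare, and well above it chance dominance is almost certain. For PSD in a white noise model we compute this number, which is half of what a local convex analysis predicts.

Section 2 sets up the model, and Section 3 develops the underlying inequality. Section 4 derives the phase transition. Section 5 gives two applications, and Section 6 discusses limitations. Appendix A contains the proofs.

## 2. Dominance constraints and random instruments

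Consider $n$ states with positive probabilities. We identify a prospect $X$ with its outcome vector $x\in\mathbb R^n$, and fix a benchmark $Y$ with outcomes $y$ and a reference outcome $r$. The CPT value of $X$ is

$$\int_0^\infty w^+\big(\mathbb P(u(X)>s)\big)\,ds-\int_0^\infty w^-\big(\mathbb P(u(X)<-s)\big)\,ds .$$

Here $u$ is continuous, non-decreasing, convex below $r$ and concave above $r$, with $u(r)=0$. The weighting functions $w^\pm$ increase strictly from $0$ to $1$.

**Definition 1.** $X$ dominates $Y$ by PSD if its value is at least that of $Y$ for every such $u$ under linear weighting. It dominates $Y$ by PWSD, with parameters $c^\pm\in[0,1]$, if this holds for every such $u$ and all $w^\pm$ that are convex on $[c^\pm,1]$.

Let $\phi_t(z)$ be the point nearest to $z$ in the closed interval with endpoints $r$ and $t$.

**Proposition 1** (Levy & Wiener, 1998). *$X$ dominates $Y$ by PSD if and only if $\mathbb E[\phi_t(X)]\ge\mathbb E[\phi_t(Y)]$ for all $t$.*

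Write $\succeq$ for either relation. The models of Xu and Liesiö (2025) maximize $\mathbb E[X]$ subject to $X\succeq Y$. Their optimal excess return exceeds $v\ge0$ exactly when some feasible prospect lies in

$$A=\{x\in\mathbb R^n \mid X\succeq Y,\ \mathbb E[X]>\mathbb E[Y]+v\}.\tag{1}$$

This set is Borel, and it is closed under raising outcomes. The dominance constraint is not convex. For example, with two equally likely states and $r=0$, both $(-1,-3)$ and $(-3,-1)$ dominate $y=(-1,-3)$, but their midpoint does not.

From now on, probabilities refer to the random data of the optimization problem. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $G_d$ have columns $g_1,\dots,g_d$. The *instruments* are the vectors $\Sigma^{1/2}g_j$, where $\Sigma$ is any covariance matrix. Given Borel sets $\Theta_d\subset\mathbb R^d$ of allowed positions, the feasible outcome vectors form the set

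$$\mathcal X_d=\{y+\Sigma^{1/2}G_d\theta\mid\theta\in\Theta_d\}.\tag{2}$$

Two settings lead to (2). First, asset $j$ may have returns $y+\Sigma^{1/2}g_j$, with $\theta_j$ the wealth moved into it from the benchmark. An arbitrary $\Sigma$ accommodates serial correlation, as well as centered Gaussian alphas and factor loadings.

Second, returns may be independent draws from a multivariate normal distribution whose tangency portfolio is the benchmark. Self-financing positions uncorrelated with the benchmark then have the form (2) with $\Sigma=I$. The Euclidean norm $\|\theta\|$ is their tracking error.

**Definition 2.** A *splitting matrix* is a non-negative matrix with orthonormal columns. The sets $\Theta_d$ are *divisible* if $Q\Theta_d\subset\Theta_D$ for all $d\le D$ and every $D\times d$ splitting matrix $Q$.

The columns of $Q$ have disjoint supports. Thus $Q\theta$ spreads each position over several instruments, while $G_DQ$ pools $D$ instruments into $d$. Free positions are divisible. So are the restrictions $\theta\ge0$, $\|\theta\|\le\rho$, and $-a\le\theta_j\le b$ for all $j$ (with $a,b\ge0$), in any combination. For divisible positions, $\mathcal X_d$ increases with $d$.

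## 3. A concentration inequality for pooled instruments

We use the following extension of results of Borell (1985) and Isaksson and Mossel (2012). Let $\Phi$ be the standard normal distribution function.

**Proposition 2** (Neeman, 2014). *Let $q_1,\dots,q_m\in\mathbb R^k$ be unit vectors with non-negative pairwise inner products, and let $z$ be standard Gaussian in $\mathbb R^k$. If $F\subset\mathbb R^n$ is Borel and $\mathbb P(g_1\in F)\le\Phi(s)$, then*

$$\mathbb P(G_kq_l\in F\text{ for all }l)\le\mathbb P(z\cdot q_l\le s\text{ for all }l).$$

Let $\mathcal Q_k$ be the set of non-negative unit vectors in $\mathbb R^k$ with rational entries. It is countable and dense in the non-negative part of the sphere. Throughout this section,

$$0<\eta\le 1/40,\qquad\lambda=0.24\,\eta .$$

The first lemma bounds the number of instruments needed to produce one with a rare property.

**Lemma 1.** *Let $B\subset\mathbb R^n$ be Borel with $\beta=\mathbb P(g_1\in B)>0$. Let $T_B$ be the least $k$ such that $G_kq\in B$ for some $q\in\mathcal Q_k$. Then*

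$$\mathbb E[T_B]\le4\ln(e/\beta),\qquad\mathbb E[e^{\lambda T_B}]\le(e/\beta)^\eta .$$

The second lemma weighs the quality of a pooled instrument against the number of extra instruments it consumes.

**Lemma 2.** *Let $h:\mathbb R^n\to[0,1]$ be Borel with $\mathbb E[h(g_1)]>0$. There are an almost surely finite stopping time $N$ and a vector $q\in\mathcal Q_N$, determined by $g_1,\dots,g_N$, such that $h(G_Nq)>0$ and*

$$\mathbb E\left[\frac{e^{\lambda(N-1)}}{h(G_Nq)}\right]\le\frac{e^{5.1\eta^2}}{\mathbb E[h(g_1)]}.$$

The rule keeps $g_1$ if it is good enough and otherwise builds a replacement by Lemma 1. The essential feature is that the exponent on the right is quadratic in $\eta$. Iterating the rule gives the following inequality. The iteration follows the induction method of Talagrand (1995), and a related sequential replacement idea appears in Etesami et al. (2020). In those arguments coordinates may be changed at will, whereas here every replacement must be built from further random columns.

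**Theorem 1.** *Let $1\le d\le D$, and let $E\subset\mathbb R^{n\times d}$ be Borel. Let $E^D$ be the set of $n\times D$ matrices $G$ such that $GQ\in E$ for some rational splitting matrix $Q$. Then*

$$\mathbb P(G_d\in E)\,\mathbb P(G_D\notin E^D)\le\exp\left\{-\frac{(D-d)^2}{360D}\right\}.$$

## 4. Phase transitions in dominance-constrained optimization

### 4.1. The width of the transition

Call a property of subsets of $\mathbb R^n$ *increasing* if it passes from a set to all its supersets. Meeting the target set (1) is one example. Another is that every decision maker in a given class strictly prefers some member of the set to the benchmark.

**Theorem 2.** *Consider model (2) with divisible positions. Fix an increasing property such that, for each $d$, the event that $\mathcal X_d$ has it is measurable. Let $\pi_d$ be the probability of this event. Then*

$$\pi_d(1-\pi_D)\le\exp\left\{-\frac{(D-d)^2}{360D}\right\}\qquad\text{for all }1\le d\le D.\tag{3}$$

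*Let $\tau$ be the least $d\ge1$ for which $\mathcal X_d$ has the property. Unless every $\pi_d$ is zero, the critical number $d^*=\min\{d\mid\pi_d\ge1/2\}$ is finite, and for every integer $s\ge0$,*

$$\mathbb P(|\tau-d^*|>s)\le4\exp\left\{-\frac{s^2}{360(d^*+s)}\right\}.\tag{4}$$

*These conclusions apply to the property of meeting any fixed Borel set. In particular, they apply to (1) under PSD and PWSD, for all state probabilities, benchmarks, reference outcomes, parameters $c^\pm$ and levels $v$.*

Thus one simulated value of $\tau$ estimates $d^*$ with relative error of order at most $1/\sqrt{d^*}$. Since $v$ is arbitrary, every level of optimal excess return has its own transition.

The square-root order cannot be improved, even for PSD. Take $\Sigma=I$, free positions, $v=0$ and the sure benchmark $Y=r$. Dominance then means that $X$ has no losses. By the formula of Wendel (1962), $\tau-1$ is binomial with parameters $n-1$ and $1/2$. Its standard deviation is asymptotic to $\sqrt{d^*/2}$.

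Divisibility cannot simply be dropped. Take $n=1$, $\Sigma=1$, and positions $\theta\ge0$ with $\sum_j\theta_j\le1$. Then $\tau$ is the first $j$ with $g_j>v$. It is geometric and does not concentrate as $v\to\infty$. This example relies on investing the whole budget in one asset. For diversified positions, the inequality survives with a small allowance in the budget.

**Corollary 1.** *Let $\pi_d(b)$ be the probability that $\mathcal X_d$ meets a fixed Borel set when $\Theta_d=\{\theta\ge0\mid\|\theta\|\le\rho,\ \sum_j\theta_j\le b\}$. For $1\le d\le D$,*

$$\pi_d(b)\Big(1-\pi_D\big(b+\rho\sqrt{D-d}\big)\Big)\le\exp\left\{-\frac{(D-d)^2}{360D}\right\}.$$

Across a window $D-d=O(\sqrt d)$, the allowance is $O(\rho d^{1/4})$. It vanishes when a full unit budget must be spread over many more than $\sqrt d$ assets.

### 4.2. The location of the transition

Up to a logarithmic factor, the critical number can be read from the chance that a single, unoptimized alternative beats the benchmark.

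**Theorem 3.** *Consider the target set (1) under PSD or PWSD, with $v>0$ and $\Sigma=I$. Let $\Theta_d$ be the centered ball of radius $\rho\in(0,\infty)$, or its non-negative part. Put*

$$\Lambda=-\ln\sup_{0<\sigma\le\rho}\mathbb P(y+\sigma g_1\in A).$$

*Then $d^*/2\le\mathbb E[\tau]\le4\Lambda+4$, and*

$$\Lambda\le2d^*\ln\big(1+8n^{3/2}d^*\rho/v\big)+4 .$$

The upper bound on $\mathbb E[\tau]$ is a direct consequence of Proposition 2. It shows that a demanding criterion offers little protection against chance. If one random alternative in a million passes, fewer than 60 instruments suffice on average, even without short sales.

## 5. Applications

### 5.1. Application to tests of portfolio efficiency

Suppose that the states are $n$ equally likely observations, and that each asset equals the benchmark plus independent white noise. No other portfolio dominates the benchmark in the population, because noise strictly increases the expected loss below $r$. In the sample, very few assets are enough.

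**Theorem 4.** *Let the states be equally likely, and let $\Sigma=I$. Draw $y_1,\dots,y_n$ independently of each other and of the instruments from a fixed Lipschitz density $f$ with $f(r)>0$. Let $\tau$ be the least $d$ for which $\mathcal X_d$ meets (1) under PSD with $v=0$. As $n\to\infty$, the following limits hold in probability:*

*(i) $\tau/\ln n\to1/2$ if $\Theta_d=\mathbb R^d$;*

*(ii) $\tau/\ln n\to1$ if $\Theta_d=\mathbb R^d_+$, or if $\Theta_d=\{\theta\ge0\mid\sum_j\theta_j\le1\}$.*

Non-convexity affects the leading constant. Suppose positions are so small that no outcomes cross each other or $r$. PSD then requires non-negative partial sums of $x_i-y_i$, taken outwards from $r$. This is a convex cone of the kind studied by Kabluchko et al. (2017). By facts (F1) and (F2) in Appendix A, reaching it takes twice as many instruments as Theorem 4 requires. Positions of size $n^{-1/2}$ reorder about $\sqrt n$ outcomes near $r$, and this removes half of the logarithmic range of constraints.

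In this model, avoiding chance dominance requires a sample size exponential in the number of assets. For comparison, $\ln36\approx3.6$, while Xu and Liesiö (2025) use 49 assets. Theorem 4 is asymptotic and does not calibrate their data. It does show that sample PSD dominance alone need not indicate inefficiency.

### 5.2. Application to non-convex recovery

Theorem 2 also applies when the random vectors are constraints.

**Corollary 2.** *Let $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be Borel and finite at $x_0$. Let $\pi_d$ be the probability that $x_0$ is the unique minimizer of $\varphi(x)$ subject to $G_d^{\top}x=G_d^{\top}x_0$, and let $\tau$ be the first $d\ge1$ for which this occurs. Then (3) and (4) hold, with $d^*\le n$.*

Amelunxen et al. (2014, Theorem II) establish and locate this transition for convex $\varphi$. Corollary 2 shows that it is also sharp for $\ell_p$ penalties with $p<1$, integrality constraints, and all other Borel penalties.

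## 6. Discussion and conclusions

With Gaussian instruments and divisible positions, every dominance-constrained model that can succeed has a transition of at most square-root width. The reason is that instruments can be pooled, so the geometry of the preference class affects only where the transition occurs and whether it is narrower still. An empirical dominance result is therefore best reported together with the critical number for its benchmark, which can be simulated with the same optimization model.

Several questions remain. The constant 360 has not been optimized, and (4) is numerically informative only for large $d^*$. Some distributional assumption is necessary, since instruments that are rarely non-zero produce geometric waiting times. We do not know how far normality can be relaxed. Finally, the results determine the leading constant of the critical number for PSD, but not for PWSD.

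## Appendix A. Proofs

**Proof of Lemma 1.** Let $z_1,z_2,\dots$ be independent standard normal variables. Put

$$S_k=\sum_{j\le k}(z_j)_+^2,\qquad t=2\ln(1/\beta),\qquad T^*=\min\{k\mid S_k>t\}.$$

We have $1-\beta\le\Phi(\sqrt t)$. Apply Proposition 2 to the complement of $B$ and to finite sets increasing to $\mathcal Q_k$. Since $\mathcal Q_k$ is dense,

$$\mathbb P(T_B>k)\le\mathbb P\big(q\cdot(z_1,\dots,z_k)\le\sqrt t\ \text{ for all }q\in\mathcal Q_k\big)=\mathbb P(S_k\le t)=\mathbb P(T^*>k).$$

It therefore suffices to prove both bounds for $T^*$, which is almost surely finite.

The function $e^{x^2/2}(1-\Phi(x))$ decreases. Hence $\mathbb P(z_1>\sqrt{a+s}\mid z_1>\sqrt a)\le e^{-s/2}$ for $a,s\ge0$. Conditioning on $T^*=k$ and on $z_1,\dots,z_{k-1}$, and taking $a=t-S_{k-1}$, gives

$$\mathbb E[S_{T^*}\mid T^*]\le t+2=2\ln(e/\beta).\tag{A.1}$$

Wald's identity states that $\mathbb E[S_{T^*}]=\mathbb E[T^*]/2$, which proves the first bound. Next,

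$$\mathbb E\big[e^{-\eta(z_1)_+^2/2}\big]=\tfrac12\big(1+(1+\eta)^{-1/2}\big)\le1-\tfrac{\eta}{4}+\tfrac{3\eta^2}{16}\le e^{-\lambda}.$$

Thus $e^{\lambda k-\eta S_k/2}$ is a non-negative supermartingale. Optional stopping, Jensen's inequality and (A.1) yield

$$1\ge\mathbb E\big[e^{\lambda T^*-\eta S_{T^*}/2}\big]\ge(\beta/e)^\eta\,\mathbb E[e^{\lambda T^*}].\qquad\square$$

**Proof of Lemma 2.** Define

$$b=\max_{0\le a\le1}\ a\left(\frac{\mathbb P(h(g_1)\ge a)}{e}\right)^{\eta}.$$

The maximum is attained by upper semicontinuity, and it is positive. Let $a$ attain it, and put $B=\{h\ge a\}$ and $\beta=\mathbb P(g_1\in B)$.

If $h(g_1)\ge b$, take $N=1$ and $q=1$. Otherwise give $g_1$ weight zero and apply Lemma 1 to $g_2,g_3,\dots$. Stop when a combination lies in $B$, and select the first such combination in a fixed enumeration. In this second case, the conditional expectation of $e^{\lambda(N-1)}/h(G_Nq)$ given $g_1$ is at most $(e/\beta)^\eta/a=1/b$.

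Set $H=\max\{h(g_1)/b,1\}$. In both cases the conditional expectation is at most $1/(bH)$, and $h(g_1)\le bH$. Therefore

$$\mathbb E[h(g_1)]\ \mathbb E\left[\frac{e^{\lambda(N-1)}}{h(G_Nq)}\right]\le\mathbb E[H]\,\mathbb E[H^{-1}]\le\big(\mathbb E[\cosh\ln H]\big)^2,\tag{A.2}$$

where the last step is the arithmetic–geometric mean inequality.

For $s>0$, the maximality of $b$ gives

$$\mathbb P(\ln H\ge\eta s)=\mathbb P(h(g_1)\ge be^{\eta s})\le e^{1-s}.$$

So $\ln H$ is non-negative and stochastically at most $\eta(1+W)$, where $W$ is exponential with mean one. It follows that

$$\mathbb E[\cosh\ln H]\le\mathbb E[\cosh(\eta(1+W))]=\frac{\cosh\eta+\eta\sinh\eta}{1-\eta^2}\le e^{2.55\eta^2}.$$

The last step uses $\cosh\eta+\eta\sinh\eta\le e^{3\eta^2/2}$, which follows by comparing power series, and $(1-\eta^2)^{-1}\le e^{1.05\eta^2}$. Substitution in (A.2) completes the proof. □

**Proof of Theorem 1.** Assume that $D>d$ and $\mathbb P(G_d\in E)>0$, as the other cases are trivial. Let $T_E$ be the least $k$ such that $G_kQ\in E$ for some rational $k\times d$ splitting matrix $Q$. We prove by induction on $d$ that

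$$\mathbb E\big[e^{\lambda(T_E-d)}\big]\le\frac{e^{5.1\eta^2d}}{\mathbb P(G_d\in E)}.\tag{A.3}$$

For $d=1$, apply Lemma 2 to the indicator of $E$ and note that $T_E\le N$.

For $d>1$, let $E_x=\{G\in\mathbb R^{n\times(d-1)}\mid(x,G)\in E\}$ and $h(x)=\mathbb P(G_{d-1}\in E_x)$. Then $h$ is Borel and $\mathbb E[h(g_1)]=\mathbb P(G_d\in E)$. Take $N$ and $q$ from Lemma 2, and put $x=G_Nq$.

Given the history up to $N$, the vectors $g_{N+1},g_{N+2},\dots$ are independent and standard Gaussian. Let $T'$ be the time $T_{E_x}$ computed from them. Placing $q$ and the resulting splitting matrix in block diagonal form shows that $T_E\le N+T'$. The induction hypothesis now gives

$$\mathbb E\big[e^{\lambda(T_E-d)}\big]\le e^{5.1\eta^2(d-1)}\,\mathbb E\left[\frac{e^{\lambda(N-1)}}{h(x)}\right],$$

and Lemma 2 proves (A.3).

If $T_E\le D$, adding zero rows to $Q$ shows that $G_D\in E^D$. Markov's inequality therefore gives

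$$\mathbb P(G_d\in E)\,\mathbb P(G_D\notin E^D)\le\exp\{5.1\eta^2D-0.24\eta(D-d)\}.$$

Choose $\eta=(D-d)/(40D)$. The exponent becomes $-0.0028125\,(D-d)^2/D$, and $0.0028125>1/360$. □

**Proof of Theorem 2.** Consider the $n\times d$ matrices whose feasible set has the property, and choose a Borel subset $E$ of them with probability $\pi_d$. Suppose that $G_DQ\in E$ for a splitting matrix $Q$. By divisibility,

$$\{y+\Sigma^{1/2}G_DQ\theta\mid\theta\in\Theta_d\}\subset\mathcal X_D .$$

The set on the left has the property, so $\mathcal X_D$ has it too. Theorem 1 gives (3).

If some $\pi_d$ is positive, (3) implies $\pi_D\to1$, so $d^*$ is finite. Apply (3) to the pair $(d^*,d^*+s)$, using $\pi_{d^*}\ge1/2$. This bounds $\mathbb P(\tau>d^*+s)$ by half the right side of (4).

If $d^*-1-s\ge1$, apply (3) to the pair $(d^*-1-s,d^*-1)$, using $1-\pi_{d^*-1}>1/2$. This gives the same bound for $\mathbb P(\tau<d^*-s)$. Otherwise that probability is zero.

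Finally, the event that $\mathcal X_d$ meets a Borel set is a projection of a Borel set. It is therefore Lebesgue measurable. □

**Proof of Corollary 1.** Argue as for (3). It suffices to check the budget of $Q\theta$. Let column $j$ of $Q$ have $N_j\ge1$ non-zero entries. Their sum is at most $\sqrt{N_j}$, and $\sum_jN_j\le D$. Since $(\sqrt{N_j}-1)^2\le N_j-1$, the Cauchy–Schwarz inequality gives

$$\sum_k(Q\theta)_k\le\sum_j\theta_j+\sum_j\theta_j\big(\sqrt{N_j}-1\big)\le b+\rho\sqrt{D-d}.\qquad\square$$

**Proof of Theorem 3.** For $0<\sigma\le\rho$, the set $B=\{z\mid y+\sigma z\in A\}$ has positive probability, and $\tau\le T_B$. Lemma 1 and optimization over $\sigma$ give $\mathbb E[\tau]\le4\Lambda+4$. Also $\mathbb E[\tau]\ge d^*/2$, because $\mathbb P(\tau\ge d^*)\ge1/2$.

For the converse, put $d=d^*$, $R=2\sqrt{nd}$ and $\epsilon=v/(R^2\sqrt n)$. By Markov's inequality, the Frobenius norm of $G_d$ exceeds $R$ with probability at most $1/4$. So with probability at least $1/4$, this norm is at most $R$ and $y+G_d\theta\in A$ for some $\theta\in\Theta_d$. Some coordinate of $G_d\theta$ then exceeds $v$, whence $v/R\le\|\theta\|\le\rho$.

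This shell contains an $\epsilon$-net with at most $(1+2\rho/\epsilon)^d$ points. Since $A$ is closed under raising outcomes, some net point $\theta'$ satisfies $y+G_d\theta'+R\epsilon\mathbf 1\in A$.

For fixed $\theta'$, this vector has the law of $y+\|\theta'\|(g_1+\mu)$ for a deterministic $\mu$ with $\|\mu\|\le1$. Applying Cauchy–Schwarz to the Gaussian density ratio gives $\mathbb P(g_1+\mu\in B)^2\le e^{\|\mu\|^2}\mathbb P(g_1\in B)$ for every Borel $B$. A union bound yields

$$\tfrac14\le(1+2\rho/\epsilon)^d\,e^{(1-\Lambda)/2}.$$

Taking logarithms proves the claim. □

**Proof of Theorem 4.** We use four published facts. For a closed convex cone $\mathcal C$, let $\delta(\mathcal C)$ be the expected squared norm of the projection of a standard Gaussian vector onto $\mathcal C$. Put $\mathcal M_N=\{\nu\in\mathbb R^N\mid\nu_1\ge\dots\ge\nu_N\ge0\}$. A vector has non-negative inner product with all of $\mathcal M_N$ exactly when its partial sums are non-negative.

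- **(F1)** The quantity $\delta$ is additive over products. Moreover, $\delta(\mathbb R^d)=d$, $\delta(\mathbb R^d_+)=d/2$ and $\delta(\mathcal M_N)=\frac12\sum_{k\le N}1/k$ (Amelunxen et al., 2014, Section 3).

- **(F2)** Let $\Xi$ be a standard Gaussian matrix, and let $\mathcal C,\mathcal K$ be non-zero closed convex cones of matching dimensions. With probability at least $1-e^{-s^2/2}$, every unit $\nu\in\mathcal C$ admits a unit $\omega\in\mathcal K$ with $\nu^\top\Xi\omega\ge\sqrt{\delta(\mathcal K)}-\sqrt{\delta(\mathcal C)}-1-s$. This combines the min–max inequality of Gordon (1988), Gaussian concentration, and the comparison of $\delta$ with Gaussian width (Amelunxen et al., 2014, Section 10.3).

- **(F3)** Suppose a class of sets cuts out at most $e^V$ subsets of any $2n$ points, where $V\to\infty$. With probability tending to one, the number of $n$ i.i.d. points in each set of the class differs from its mean $\mu$ by at most $C(\sqrt{\mu V}+V)$ (Boucheron et al., 2005, Theorem 5.1).

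- **(F4)** Let the functions $\psi_t$ be pointwise monotone in $t$, with $|\psi_t|\le\Psi$. For i.i.d. arguments $U_i$, we have $\mathbb E\sup_t|\sum_{i\le n}(\psi_t(U_i)-\mathbb E\psi_t(U_i))|^2\le Cn\,\mathbb E\Psi(U_1)^2$. This is Theorem 2.14.1 of van der Vaart and Wellner (1996) for a class with nested subgraphs. It extends to differences of two such families.

Set $r=0$ and $L=\ln n$. Constants $c,C>0$ may depend on $f$ and change between lines. "Whp" means with probability tending to one.

Fix $0<\alpha<1/4$, let $\mathcal K$ be $\mathbb R^d$ or $\mathbb R^d_+$, and assume $d\le2L$. We prove two claims:

- If $\delta(\mathcal K)\le(\frac12-\alpha)L$, then whp no non-zero $\theta\in\mathcal K$ gives PSD.
- If $\delta(\mathcal K)\ge(\frac12+\alpha)L$, then whp some $\theta\in\mathcal K$ of norm $n^{-1/2}$ gives PSD and a higher mean.

The latter $\theta$ has $\sum_j|\theta_j|\le\sqrt{d/n}\le1$. By (F1), the two claims therefore prove the theorem.

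Let $\xi_i\in\mathbb R^d$ be the rows of $G_d$. Write $\theta=\epsilon\omega$ with $\|\omega\|=1$, so that $x_i=y_i+\epsilon\,\omega\cdot\xi_i$. Let $J_t=(0,t]$ for $t>0$ and $J_t=(t,0]$ for $t<0$. By Proposition 1, PSD means that

$$\Delta(t):=\sum_i[\phi_t(x_i)-\phi_t(y_i)]\ge0\qquad\text{for all }t .$$

Whp $\max_i\|\xi_i\|\le L$. The empirical distribution function of the $y_i$ has uniform error $O_{\mathbb P}(n^{-1/2})$. So whp the number $k(t)$ of outcomes $y_i\in J_t$ satisfies

$$cn\min\{|t|,1\}\le k(t)\le Cn\min\{|t|,1\}\qquad\text{for }|t|\ge L/\sqrt n.\tag{A.4}$$

*Step 1: Linearization.* For scalars $y,z$, put $e_t(y,z)=(y+z-t)_+-(y-t)_+-z\mathbf 1\{y>t\}$. Then

$$\phi_t(y+z)-\phi_t(y)=z\mathbf 1\{y\in J_t\}+\operatorname{sign}(t)\big(e_0(y,z)-e_t(y,z)\big),$$

$$e_t(y,z)=\int_0^\infty\big(\mathbf 1\{y\le t,\ y+z>t+s\}+\mathbf 1\{y>t,\ y+z<t-s\}\big)\,ds .$$

Take $z=\epsilon\,\omega\cdot\xi$ with $0<\epsilon\le L/\sqrt n$. Each event in the integrand is an intersection of two half-spaces in $(y,\xi)\in\mathbb R^{d+1}$ and has probability at most $C\epsilon$. By (F3) with $V=CL^2$, all the corresponding counts are whp within $CL^{3/2}n^{1/4}$ of their means.

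For $s>\epsilon L$ the counts vanish, and their means have integral at most $\epsilon$. Hence whp, uniformly in $t$, $\omega$ and $\epsilon$,

$$\Big|\sum_ie_t(y_i,\epsilon\,\omega\cdot\xi_i)-n\,\mathbb Ee_t\Big|\le\tfrac12\epsilon L^3n^{1/4}.\tag{A.5}$$

Moreover, $\mathbb Ee_t=\mathbb E\int_0^z(z-s)f(t-s)\,ds$ with $z\sim N(0,\epsilon^2)$. This gives $\mathbb Ee_0\ge c\epsilon^2$ and $|\mathbb Ee_t-\mathbb Ee_0|\le C\epsilon^2\min\{|t|,1\}$. Consequently, with the same uniformity,

$$\Big|\frac{\Delta(t)}{\epsilon}-\sum_{y_i\in J_t}\omega\cdot\xi_i\Big|\le L^3n^{1/4}+Cn\epsilon\min\{|t|,1\}.\tag{A.6}$$

*Step 2: Too few instruments.* Letting $t\to-\infty$ shows that PSD requires

$$\Gamma(\theta):=\sum_i[(-x_i)_+-(-y_i)_+]=\sum_ie_0(y_i,\theta\cdot\xi_i)-\theta\cdot\sum_{y_i\le0}\xi_i\le0 .$$

Whp $\|\sum_{y_i\le0}\xi_i\|\le\sqrt nL^{3/4}$. On the sphere $\epsilon=L/\sqrt n$, inequality (A.5) then gives

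$$\Gamma(\theta)/\epsilon\ge c\sqrt nL-L^3n^{1/4}-\sqrt nL^{3/4}>0 .$$

Since $\Gamma$ is convex and $\Gamma(0)=0$, it is also positive outside this sphere. Every dominating position thus has $\epsilon<L/\sqrt n$, and (A.6) applies to it.

On each side of zero, order the states by $|y_i|$. Form the first $N=\lfloor n^{1/2-\alpha/2}\rfloor$ consecutive blocks of size $k_0=\lceil n^{1/2+\alpha/4}\rceil$, which exist whp. Let the rows of $\Xi$ be the $2N$ block sums of the $\xi_i$, divided by $\sqrt{k_0}$. Given $y$, this matrix is standard Gaussian.

Suppose $\theta\ne0$ gives PSD. Choose $t$ so that $J_t$ contains exactly the first $j$ blocks on one side. By (A.4) and (A.6), the corresponding partial sum of $\Xi\omega$ is at least

$$-k_0^{-1/2}\big(L^3n^{1/4}+CLjk_0/\sqrt n\big)\ge-n^{-\alpha/9}\big(1+j/\sqrt N\big).$$

The numbers $1+j/\sqrt N$ are the partial sums of a vector of norm at most $2$. Hence $\nu^\top\Xi\omega\ge-3n^{-\alpha/9}$ for every unit $\nu\in\mathcal C=\mathcal M_N\times\mathcal M_N$.

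However, $\delta(\mathcal C)\ge(\frac12-\frac\alpha2)L$ by (F1). Suppose $\delta(\mathcal K)\le(\frac12-\alpha)L$, and apply (F2) to $-\Xi^\top$ with the cones exchanged. Whp every unit $\omega\in\mathcal K$ then admits a unit $\nu\in\mathcal C$ with $\nu^\top\Xi\omega\le-1$. This contradiction proves the first claim.

*Step 3: Choosing a position.* Now let $\delta(\mathcal K)\ge(\frac12+\alpha)L$. Set $\epsilon=n^{-1/2}$, $h=\epsilon L^8$ and $\kappa=L^{1/4}$. Call state $i$ *inner* if $|y_i|\le2h$, and *outer* otherwise. Define

$$a_i=\big(n\max\{\epsilon,|y_i|\}\big)^{-1/2}\,\mathbf 1\{|y_i|\le2h\}.$$

Since $\mathbb E\|a\|^2=O(\ln L)$, whp $0<\|a\|\le\ln L$.

On each side, order the outer states by $|y_i|$ and cut them into blocks of size $\lceil\sqrt n\rceil$. This gives $N_+$ and $N_-$ complete blocks, with $N_++N_-\le\sqrt n$. Let $\Xi$ have first row $\xi_0=\sum_ia_i\xi_i/\|a\|$, followed by the normalized sums over complete blocks. Given $y$, it is standard Gaussian.

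Let $\mathcal C=\mathbb R_+\times\mathcal M_{N_+}\times\mathcal M_{N_-}$, so that $\delta(\mathcal C)\le L/2+2$. Let $b$ have first coordinate $L^{1/3}$ and all other coordinates $L^{1/3}n^{-1/4}$. Then $\|b\|\le2L^{1/3}=o(\sqrt L)$. By (F2), whp

$$\min_{\nu\in\mathcal C,\ \|\nu\|\le1}\ \ \max_{\omega\in\mathcal K,\ \|\omega\|\le1}\nu^\top(\Xi\omega-b)\ge0 .$$

By the minimax theorem, one $\omega$ works for all $\nu\in\mathcal C$. Take the solution of least norm, which is non-zero, and rescale it to unit length. The inequalities persist because $\nu^\top b\ge0$. Thus

$$\omega\cdot\xi_0\ge L^{1/3},\qquad\sum_{i\text{ in the first }j\text{ blocks}}\omega\cdot\xi_i\ge jL^{1/3}\quad\text{on each side.}\tag{A.7}$$

The vector $\omega$ depends on the inner rows only through $\xi_0$. Given $y$ and $\Xi$, the component of $(\omega\cdot\xi_i)_{i\text{ inner}}$ orthogonal to $a$ is therefore standard Gaussian in that subspace. Add $\zeta a/\|a\|$ to this component, where $\zeta$ is an independent standard normal variable, and call the resulting coordinates $Z_i$. For outer states, let $Z_i$ be fresh standard normal variables.

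The pairs $(y_i,Z_i)$ are then i.i.d., with $Z_i$ standard normal and independent of $y_i$. By (A.7), whp every inner state satisfies

$$\omega\cdot\xi_i=Z_i+(\omega\cdot\xi_0-\zeta)\,a_i/\|a\|\ge Z_i+\kappa a_i.\tag{A.8}$$

*Step 4: Constraints with $|t|\le h$.* Put $x_i'=y_i+\epsilon(Z_i+\kappa a_i)$, and define $\Delta'$ from $x'$ as $\Delta$ was defined from $x$. Whp outer states move by at most $\epsilon L<h$ under both $x$ and $x'$, so they contribute nothing when $|t|\le h$. By (A.8), $\Delta(t)\ge\Delta'(t)$ in this range. Write

$$\Delta'(t)=\int_{J_t}\chi(s)\,ds,\qquad\chi(s)=\sum_i\big(\mathbf 1\{y_i\le s\}-\mathbf 1\{x_i'\le s\}\big).$$

Since $f$ is Lipschitz, the noise $\epsilon Z_i$ alone contributes at least $-Cn\epsilon^2=-C$ to $\mathbb E\chi(s)$. The drift adds $n\,\mathbb P(y_1+\epsilon Z_1\le s<x_1')$. To bound this from below, restrict to $|y_1-s|\le\epsilon$, an event of probability at least $c\epsilon$. There the conditional probability is at least $c\kappa a_1$, because $\kappa a_1\le1$. This yields

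$$\mathbb E\chi(s)\ge c\kappa\max\{\epsilon,|s|\}^{-1/2}\qquad\text{for }|s|\le h.\tag{A.9}$$

For $|s|\le\epsilon$, subtract $\mathbf 1\{y_i\le0\}$ from both indicators in $\chi$. Each is then monotone in $s$, with envelope $\mathbf 1\{|y_i|\le\epsilon(|Z_i|+2)\}$. By (F4),

$$\mathbb E\sup_{|s|\le\epsilon}|\chi(s)-\mathbb E\chi(s)|^2\le Cn\epsilon=C/\epsilon .$$

By (A.9) and Chebyshev's inequality, $\chi\ge0$ on $[-\epsilon,\epsilon]$ except with probability $C/\kappa^2$.

Next take $T=2^j\epsilon$ with $j\ge1$, and consider $T/2\le|t|\le\min\{T,h\}$ on one side of zero. Here $\mathbb E\Delta'(t)\ge c\kappa\sqrt T$. The positive and negative parts of each summand of $\Delta'$ are monotone in $|t|$, with envelope

$$\epsilon(|Z_i|+1)\,\mathbf 1\{|y_i|\le T+\epsilon(|Z_i|+1)\}.$$

By (F4), the maximal deviation has second moment at most $Cn\epsilon^2T=CT$. The failure probability on this range is again at most $C/\kappa^2$. There are $O(\ln L)$ ranges, and $\kappa^2=\sqrt L$. So whp $\Delta(t)\ge0$ for all $|t|\le h$.

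*Step 5: Constraints with $|t|\ge h$.* For $h\le|t|\le2h$, the sum $\sum_{y_i\in J_t}(Z_i+\kappa a_i)$ has mean at least $c\kappa\sqrt{nh}$. By (F4), its maximal deviation has second moment at most $Cnh$. Whp it therefore exceeds $\sqrt{nh}=L^4n^{1/4}$ throughout this range.

By a union bound, whp every initial segment of an outer block, complete or not, satisfies $\|\sum\xi_i\|\le2Ln^{1/4}$. If $|t|\ge h$ and $J_t$ contains $j$ complete blocks, then (A.7) and (A.8) give

$$\sum_{y_i\in J_t}\omega\cdot\xi_i\ge L^4n^{1/4}+jL^{1/3}-2Ln^{1/4}.$$

By (A.4), $n\epsilon\min\{|t|,1\}\le Ck(t)/\sqrt n\le C(L^8+j)$. Hence (A.6) yields, for large $n$,

$$\Delta(t)/\epsilon\ge(L^4-L^3-2L)\,n^{1/4}-CL^8+j\,(L^{1/3}-C)>0 .$$

Together with Step 4, this proves PSD. Finally, $\sum_i(x_i-y_i)=\Delta(t)+\Delta(-t)>0$ for large $t$, which completes the second claim. □

**Proof of Corollary 2.** In (2), take $y=0$, $\Sigma=I$ and $\Theta_d=\mathbb R^d$. The point $x_0$ is the unique minimizer exactly when no non-zero $z$ orthogonal to $\mathcal X_d$ satisfies $\varphi(x_0+z)\le\varphi(x_0)$. This property is increasing. Its failure is a projection of a Borel set, so it is measurable. It holds almost surely for $d=n$. Theorem 2 applies. □
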